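\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\allowdisplaybreaks

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathbf{R}}
\newcommand{\seats}{\sum_{\mathrm{seats}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Exact Minimax Constant for Quantile Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo and Schapire gave a general recipe that turns convex potentials into Hedge algorithms with small $\epsilon$-regret, the regret to all but the top $\epsilon$ fraction of the actions. We weaken the hypothesis of their theorem and prove that the new recipe is asymptotically optimal, constant included, for every fixed $\epsilon\le 1/2$. With losses in $[0,1]$ and arbitrarily many actions, the minimax $\epsilon$-regret over $T$ rounds is
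\[
\tfrac12\,\E[Z\mid Z>z_\epsilon]\,\sqrt T+O\big(\ln(e/\epsilon)\ln(eT)\big),
\]
where $Z$ is standard normal and $\Pr[Z>z_\epsilon]=\epsilon$. The original recipe cannot certify less than twice this constant, and independent random losses do not attain it. The matching adversary keeps the best $\epsilon$ fraction of the actions exactly tied throughout the game. Finally, we show that one algorithm can come arbitrarily close to the minimax constant at a chosen horizon and quantile while keeping a parameter-free guarantee at all the others.
\end{abstract}

\section{Introduction}
This paper determines how well a player in the Hedge setting \cite{FS97} can compete with the action ranked at the top $\epsilon$ quantile. The corresponding notion of regret \cite{CFH09}, called quantile regret or $\epsilon$-regret, remains meaningful however many actions there are.

Luo and Schapire \cite{LS14} showed that this problem is equivalent to a drifting game. They relaxed the game twice, first by dropping a restriction on the adversary and then by replacing the 0-1 loss with a convex surrogate. The outcome is a general recipe for Hedge algorithms (their Theorem~2). Its best known instance, NormalHedge.DT, has $\epsilon$-regret $O(\sqrt{T\ln(1/\epsilon)+T\ln\ln T})$ for all $T$ and $\epsilon$ at once. Later work established that $\sqrt{T\ln(1/\epsilon)}$ is the right order \cite{OP16,NBCOR21}. As far as we know, the constant in front of $\sqrt T$ for a fixed $\epsilon$, and hence the value of the unrelaxed game, has remained open.

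We find this constant for every $\epsilon\le1/2$. It is half the expected shortfall of a standard normal variable:
\[
c(\epsilon)=\tfrac12\,\E[Z\mid Z>z_\epsilon].
\]
Our results are as follows.

\textbf{A sharper recipe:} (Sections \ref{sec:recipe} and \ref{sec:potentials})
The potentials of \cite{LS14} must withstand a random step of $\pm1$. We show that it is enough to withstand mean-zero steps whose two values differ by $1$, provided the player recenters the chips on each round. Potentials built from the Gaussian isoperimetric function then give $\epsilon$-regret at most $c(\epsilon)\sqrt T+7\ln(e/\epsilon)$ for any number of actions.

\textbf{A matching adversary:} (Section \ref{sec:adversary})
The upper bound even holds against the \emph{average} of the top $\epsilon$ fraction. Under independent losses this average is ahead of the $\epsilon$ quantile by order $\sqrt T$, so one might expect the bound to be loose. Our main technical contribution is an adversary that keeps the whole top fraction tied and gives up nothing at leading order. In particular, passing to a convex surrogate costs nothing asymptotically.

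\textbf{Adaptivity and applications:} (Section \ref{sec:gen})
The minimax algorithm is tuned to $T$ and $\epsilon$. A second use of the recipe gives an algorithm whose constant at the target pair is arbitrarily close to $c(\epsilon)$, and whose $\epsilon'$-regret is at most $\sqrt{(t+1)\ln(1/\epsilon')/2}+O(\sqrt t)$ for all $t$ and $\epsilon'$. The results also carry over to online convex optimization and to margins in boosting.

\textbf{Related work:}
Quantile bounds without the $\ln\ln T$ term, or with smaller constants, appear in \cite{CV10,OP16,NBCOR21,ZCP22,PLH22}, and second-order versions in \cite{KvE15,FHPQW26}. Negrea et al.\ \cite{NBCOR21} obtain a lower bound of the right order from independent fair coins.\footnote{The coefficient of $\sqrt T$ displayed in their Theorem~1 (arXiv version), $\sqrt{(\ln(1/\epsilon)-2\ln2+1/\pi)/2}$, exceeds $c(\epsilon)$ for very small $\epsilon$. It cannot hold there as stated, because it also exceeds what their adversary attains. For $100$ actions and $\epsilon=1/100$ it equals $1.33$, whereas independent coins give half the expected maximum of $100$ standard normals, which is $1.25$. The order of growth is not affected.} The relaxed drifting game is solved in \cite{MS10,WK22}. Freund \cite{F21} finds matching strategies in a continuous-time modification of the potential game, while his upper and lower potentials for the ordinary game differ by a factor two in the step size. For regret to the single best action, exact constants are known for two, three, four and, recently, five actions \cite{C65,ABG17,BEZ20,CD26}. Table~\ref{tab:constants} compares the resulting constants.

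Several of our tools are borrowed. Recentering is the normalization step of INF and of follow-the-regularized-leader with separable regularizers \cite{AB10,NBCOR21}, and it parallels the variational formula for expected shortfall \cite{RU00}. Heat-equation potentials are used for upper and lower regret bounds in \cite{KKW20}. Adversaries that equalize expected losses are central in \cite{GPS16}. Our use of the isoperimetric function is inspired by Bobkov's two-point inequality \cite{B97} and by martingale proofs of Gaussian isoperimetry \cite{BM00}. The horizon-free potential of Section~\ref{sec:gen} comes from \cite{HLPR20,ZCP22,PLH22}.

\section{Reviewing Hedge and Its Drifting Game}
\label{sec:review}
On each round $t=1,\dots,T$ the player picks a distribution $\p_t$ over $N$ actions, and the adversary then reveals losses $\bl_t\in[0,1]^N$. The regret to action $i$ is
\[
x_{t,i}=\sum_{\tau\le t}(\p_\tau\cdot\bl_\tau-\ell_{\tau,i}),
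\]
and the $\epsilon$-regret $\Reg_t^\epsilon$ is the $\lceil\epsilon N\rceil$-th largest of $x_{t,1},\dots,x_{t,N}$. We write $V(T,N,\epsilon)$ for the infimum over algorithms of the worst case value of $\Reg_T^\epsilon$.

In the drifting game DGv1 of \cite{LS14}, $N$ chips start at the origin. The player picks $\p_t$, and the adversary moves the chips by $\z_t\in[-1,1]^N$ subject to $\p_t\cdot\z_t\ge0$ and $|z_{t,i}-z_{t,j}|\le1$. The player's loss is the fraction of chips that end at or below $-R$. By \cite[Theorem 1]{LS14}, a Hedge algorithm with worst case $\epsilon$-regret below $R$ converts into a DGv1 strategy with loss below $\epsilon$, and conversely. In the converse direction chip $i$ sits at $-x_{t,i}$. We work with $x$, so our potentials are mirror images of theirs.

The recipe of \cite[Theorem 2]{LS14} takes nonnegative, nondecreasing, convex potentials with
\begin{equation}\label{eq:old}
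\tfrac12\Phi_t(x+1)+\tfrac12\Phi_t(x-1)\le\Phi_{t-1}(x)\qquad\text{for all }x,
\end{equation}
and plays $p_{t,i}\propto\Phi_t(x_{t-1,i}+1)-\Phi_t(x_{t-1,i}-1)$. It guarantees $\Reg_T^\epsilon<R$ whenever
\begin{equation}\label{eq:surrogate}
\Phi_T(x)\ge\one\{x\ge R\}\ \text{ for all }x,\qquad\text{and}\qquad\Phi_0(0)<\epsilon .
\end{equation}

We also need some standard Gaussian facts. Let $\varphi$ be the density of $Z$, let $\varphi_0=\varphi(0)<2/5$, and define $z_u$ by $\Pr[Z>z_u]=u$. The \emph{isoperimetric function} is $I(u)=\varphi(z_u)$, with $I(0)=I(1)=0$. It is symmetric about $1/2$ and concave, with $I'(u)=z_u$ and $I''=-1/I$. Writing $\bar u=\min\{u,1-u\}$, we have
\begin{equation}\label{eq:mills}
\bar u\,|I'(u)|\le I(u)\le\bar u\sqrt{2\ln(1/\bar u)} .
\end{equation}
Indeed $\mu=I(u)/\bar u$ equals $\E[Z\mid Z>|z_u|]\ge|z_u|$, and Jensen's inequality gives $e^{\mu^2}\le\E[e^{\mu Z}]/\bar u=e^{\mu^2/2}/\bar u$. In this notation $c(\epsilon)=I(\epsilon)/(2\epsilon)$. This function is continuous and strictly decreasing, and
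\begin{equation}\label{eq:cbounds}
\varphi_0\le c(\epsilon)\le\sqrt{\ln(1/\epsilon)/2}\qquad\text{for }0<\epsilon\le1/2 .
\end{equation}
Throughout, $L=\ln(e/\epsilon)$ and $[y]_+=\max\{y,0\}$.

\section{Solving the Unrelaxed Game}

\subsection{The Minimax Value}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/2$ and $T,N\ge1$.

(1) $V(T,N,\epsilon)\le c(\epsilon)\sqrt T+7L$.

(2) If $k=\epsilon N$ is an integer, then
\[
V(T,N,\epsilon)\ge c(\epsilon)\sqrt T-\frac{\sqrt T}{5k}-7L\ln(eT).
\]
This regret is forced in expectation by an oblivious adversary with losses in $\{0,1\}$.
\end{theorem}

The value depends on $\epsilon$ only through $\lceil\epsilon N\rceil$. Hence, by continuity of $c$,
\[
c(\epsilon)\sqrt T-7L\ln(eT)\ \le\ \sup_N V(T,N,\epsilon)\ \le\ c(\epsilon)\sqrt T+7L
\qquad\text{for all }\epsilon\le1/2 .
\]
Likewise, for $\epsilon<1/2$ we have $V(T,N,\epsilon)/\sqrt T\to c(\epsilon)$ as $T,N\to\infty$ at arbitrary relative speeds. The equivalence recalled in Section~\ref{sec:review} turns this into the value of the drifting game.

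\begin{corollary}\label{cor:dg}
Fix $r>1/\sqrt{2\pi}$ and let $R=r\sqrt T$. As $T,N\to\infty$, the minimax loss of DGv1 converges to the unique $\epsilon$ with $c(\epsilon)=r$.
\end{corollary}

Without the restriction $|z_{t,i}-z_{t,j}|\le1$, the corresponding limit with many chips is $2\Pr[Z>r]$ \cite{MS10,WK22}. Note also that some correction for small $k$ is necessary in part (2). The constant for three actions is $\sqrt{8/(9\pi)}$ \cite{ABG17}, which is less than $c(1/3)$. So competing with the top third of many actions is strictly harder than competing with the best of three.

\begin{table}[t]
\caption{Limiting coefficient of $\sqrt T$ in bounds on the minimax $\epsilon$-regret with many actions. Rows above the middle one concern upper bounds, and rows below it are lower bounds.}
\label{tab:constants}
\begin{center}\small
\begin{tabular}{|l|c|ccccc|}
\hline
& formula & $\epsilon=1/2$ & $1/3$ & $1/4$ & $1/10$ & $1/100$\\
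\hline
Limit of the recipe in \cite{LS14} & $2c(\epsilon)$ & 0.798 & 1.091 & 1.271 & 1.755 & 2.665\\
Relaxed drifting game \cite{MS10,WK22} & $z_{\epsilon/2}$ & 0.674 & 0.967 & 1.150 & 1.645 & 2.576\\
Tuned exponential weights & $\sqrt{\ln(1/\epsilon)/2}$ & 0.589 & 0.741 & 0.833 & 1.073 & 1.517\\
\hline
\textbf{Theorem \ref{thm:main}} & $c(\epsilon)$ & \textbf{0.399} & \textbf{0.545} & \textbf{0.636} & \textbf{0.877} & \textbf{1.333}\\
\hline
Copies of $1/\epsilon$ actions \cite{C65,ABG17,BEZ20} & & 0.399 & 0.532 & 0.627 & -- & --\\
Independent fair coins & $z_\epsilon/2$ & 0 & 0.215 & 0.337 & 0.641 & 1.163\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{A Tighter Relaxation}\label{sec:recipe}
On any round, the movements of all chips lie in a common interval of length one. To exploit this, we replace Eq.~\eqref{eq:old} by
\begin{equation}\label{eq:new}
m\,\Phi_t(x+1-m)+(1-m)\,\Phi_t(x-m)\le\Phi_{t-1}(x)
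\qquad\text{for all }x\in\R,\ m\in[0,1].
\end{equation}
The left side averages $\Phi_t$ over a mean-zero step in $[-1,1]$. For convex $\Phi_t$, Eq.~\eqref{eq:old} therefore implies Eq.~\eqref{eq:new}. The step now has variance at most $1/4$ instead of $1$. In exchange, the player normalizes the weights by a shift instead of a division, which takes a one-dimensional search.

\begin{framed}
\noindent\textbf{Algorithm 1: Hedge with recentering}\\
\textbf{Input:} a prior $\pi$ with positive entries, and convex nondecreasing functions $\Phi_0,\Phi_1,\ldots:\R\to\R$ that satisfy Eq.~\eqref{eq:new} and have limiting slopes below $1$ at $-\infty$ and above $1$ at $+\infty$.\\
For $t=1,2,\dots$:
\begin{enumerate}
\item Let $w_t(y)=\Phi_t(y+1)-\Phi_t(y)$, and find $\theta_t$ with $\sum_i\pi_i\,w_t(x_{t-1,i}-\theta_t)=1$.
\item Play $p_{t,i}=\pi_i\,w_t(x_{t-1,i}-\theta_t)$.
\end{enumerate}
\end{framed}

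The shift $\theta_t$ exists by the intermediate value theorem. Let $\Phi_t^*(v)=\sup_x(vx-\Phi_t(x))$.

\begin{theorem}\label{thm:recipe}
For every $t$ and every distribution $\q$ over the actions, Algorithm 1 satisfies
\[
\sum_i q_i\,x_{t,i}\le\sum_i\pi_i\,\Phi_t^*(q_i/\pi_i)-\Phi_0^*(1).
\]
\end{theorem}

\begin{proof}
Let $W_t=\sup\sum_i\pi_i(v_ix_{t,i}-\Phi_t^*(v_i))$, where the supremum is over $v_i\ge0$ with $\sum_i\pi_iv_i=1$. Jensen's inequality gives $W_0=-\Phi_0^*(1)$, so it is enough to show $W_t\le W_{t-1}$.

Put $y_i=x_{t-1,i}-\theta_t$ and $w_i=w_t(y_i)$. The line $x\mapsto\Phi_t(y_i)+w_i(x-y_i)$ lies below $\Phi_{t-1}$ everywhere. At $x=y_i+m$ with $m\in[0,1]$, this is Eq.~\eqref{eq:new}. Elsewhere the line lies below $\Phi_t$ by convexity, and $\Phi_t\le\Phi_{t-1}$ by the case $m=0$. Consequently
\begin{equation}\label{eq:chord}
\Phi_t(y_i)\le w_iy_i-\Phi_{t-1}^*(w_i).
\end{equation}
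Let $g_i=1-\ell_{t,i}\in[0,1]$, so that $x_{t,i}=y_i+g_i+\theta_t-\p_t\cdot\g$. For any feasible $v$,
\begin{align*}
\sum_i\pi_i\big(v_ix_{t,i}-\Phi_t^*(v_i)\big)
&\le\theta_t-\p_t\cdot\g+\sum_i\pi_i\Phi_t(y_i+g_i)\\
&\le\theta_t+\sum_i\pi_i\Phi_t(y_i)\\
&\le\sum_i\pi_i\big(w_ix_{t-1,i}-\Phi_{t-1}^*(w_i)\big)\ \le\ W_{t-1}.
\end{align*}
The first line is the definition of $\Phi_t^*$. The second uses $\Phi_t(y_i+g_i)\le\Phi_t(y_i)+w_ig_i$ and $p_{t,i}=\pi_iw_i$. The third uses Eq.~\eqref{eq:chord} and $\sum_i\pi_iw_i=1$.
\end{proof}

In particular, the conclusion of \cite[Theorem 2]{LS14} can be reached under the weaker hypothesis.

\begin{corollary}\label{cor:recipe}
Let $\epsilon<1$, and let nonnegative, nondecreasing, convex potentials satisfy Eq.~\eqref{eq:surrogate} and \eqref{eq:new}. Then Algorithm 1, run with the uniform prior and a suitable positive multiple of these potentials, has $\Reg_T^\epsilon<R$.
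\end{corollary}

\begin{proof}
Let $\lambda$ be a subgradient of $\Phi_T$ at $R$. It is positive because $\Phi_T(0)\le\Phi_0(0)<\Phi_T(R)$. With $a=R-1/\lambda$ we have $\Phi_t(x)\ge\Phi_T(x)\ge\lambda[x-a]_+$. So the functions $\tilde\Phi_t=\Phi_t/(\lambda\epsilon)$ meet the slope conditions, and $\tilde\Phi_T^*(v)\le av$ for $0\le v\le1/\epsilon$. Taking $\q$ uniform on the best $\lceil\epsilon N\rceil$ actions gives $\Reg_T^\epsilon\le a-\tilde\Phi_0^*(1)\le a+\tilde\Phi_0(0)<R$.
\end{proof}

The same tangent line shows the limit of the old recipe. If $S_T$ is a sum of $T$ random signs, Eq.~\eqref{eq:old} and \eqref{eq:surrogate} give $\epsilon>\E[\Phi_T(S_T)]\ge\lambda\E[S_T-a]_+$. Thus $R>a+\E[S_T-a]_+/\epsilon$. The right side is at least the mean of the upper $\epsilon$ tail of $S_T$, which is $(2c(\epsilon)+o(1))\sqrt T$ by the central limit theorem.

\subsection{Designing the Potentials}\label{sec:potentials}
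A natural candidate is the hinge $[x]_+/\epsilon$ smoothed by a Gaussian of variance $(T-t)/4$. Since $\E[x+\sigma Z]_+=\max_{u\in[0,1]}(ux+\sigma I(u))$, Eq.~\eqref{eq:new} becomes a two-point inequality for $I$. It holds up to a small correction, which we express through
\[
K(u)=u\ln^{3/2}(e/u),\qquad K(0)=0 .
\]
The next lemma is proved in Appendix~\ref{apd:twopoint}.

\begin{lemma}\label{lem:twopoint}
The function $K$ is concave on $[0,1]$. For $\sigma>0$, $a,b,m\in[0,1]$ and $u=ma+(1-m)b$,
\[
m(1-m)(a-b)+\sigma\big(mI(a)+(1-m)I(b)\big)\le\Big(\sigma+\frac1{8\sigma}\Big)I(u)+\frac{K(u)}{\sigma^3}.
\]
\end{lemma}

Accordingly, set $\sigma_0=\frac12\sqrt{16L+1}$ and $b_0=0$, and define
\[
\sigma_{n+1}=\sigma_n+\frac1{8\sigma_n},\qquad b_{n+1}=b_n+\frac1{\sigma_n^{3}},\qquad F_n=\sigma_nI+b_nK,
\]
\[
\Phi_t(x)=\frac1\epsilon\max_{u\in[0,1]}\big(ux+F_{T-t}(u)\big).
\]
We call Algorithm 1 with these potentials and the uniform prior \emph{ShortfallHedge}.

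\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Each $\Phi_t$ is convex and nondecreasing, with limiting slopes $0$ and $1/\epsilon$. To check Eq.~\eqref{eq:new}, let $n=T-t$, let $a$ and $b$ be the maximizers at $x+1-m$ and $x-m$, and put $u=ma+(1-m)b$. After multiplication by $\epsilon$, the left side of Eq.~\eqref{eq:new} equals
\[
ux+m(1-m)(a-b)+mF_n(a)+(1-m)F_n(b).
\]
By Lemma~\ref{lem:twopoint}, this is at most $ux+F_{n+1}(u)\le\epsilon\,\Phi_{t-1}(x)$.

Each $F_n$ is continuous and concave, so $\Phi_t^*(v)=-F_{T-t}(\epsilon v)/\epsilon\le0$ for $v\in[0,1/\epsilon]$. Theorem~\ref{thm:recipe}, with $\q$ uniform on the best $\lceil\epsilon N\rceil$ actions, yields
\[
\Reg_T^\epsilon\le F_T(\epsilon)/\epsilon=2c(\epsilon)\sigma_T+b_TL^{3/2}.
\]
From $\sigma_{n+1}^2\ge\sigma_n^2+1/4$ we get $\sigma_n^2\ge(n+16L+1)/4$. Therefore
\[
\sigma_T\le\sigma_0+\sum_{n=1}^{T}\frac1{4\sqrt n}\le\sigma_0+\frac{\sqrt T}2,
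\qquad
b_T\le8\int_{16L}^\infty y^{-3/2}\,dy=\frac4{\sqrt L}.
\]
Finally, Eq.~\eqref{eq:cbounds} gives $2c(\epsilon)\sigma_0\le\sqrt{(L-1)(16L+1)/2}\le3L$.
\end{proof}

\subsection{Designing the Adversary}\label{sec:adversary}
Fix $k=\epsilon N\le N/2$ and write $c=c(\epsilon)$. The upper bound suggests three goals for the adversary. The best $k$ actions should stay tied. All actions should have the same conditional expected loss, so that the player's choices do not matter. And the losses should be correlated so that the Gaussian potential has almost no slack.

\paragraph{Seats and marks.}
The \emph{lag} of an action is its total loss minus the smallest total loss. The adversary maintains $k$ \emph{leader seats} of lag $0$, and \emph{follower seats} $i=1,\dots,N-k$ with integer lags $D_i\ge0$. The multiset of seat lags always equals the multiset of action lags. Each seat also carries a \emph{mark} in $(0,1)$, which plays the role of the variable $u$ in Section~\ref{sec:potentials}. All leader seats have the same mark $u_0$, and follower $i$ has mark $u_i$. We call the marks \emph{valid} if, for all followers $i$,
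\[
\text{(M1)}\quad ku_0+\sum_{i'\ge1}u_{i'}=k,\qquad
\text{(M2)}\quad u_i\le1-u_0,\qquad
\text{(M3)}\quad u_i\le u_0 .
\]
The symbol $\seats$ sums over all $N$ seats, so index $0$ is counted $k$ times. Initially all lags are $0$ and all marks are $\epsilon$. These marks are valid because $\epsilon\le1/2$.

With $n$ rounds left, we would like to move every mark $u$ up or down by about $I(u)/\sqrt n$ without changing the sum of the marks. The leaders move as one block, so the followers must be able to offset them. Condition (M2) makes this possible, and it can be preserved. The next two lemmas are proved in Appendix~\ref{apd:marks}.

\begin{lemma}\label{lem:steps}
For valid marks and $\eta>0$, there are steps $h_0,h_1,\dots,h_{N-k}$, with $h_0\ge0$, such that

(a) $|h_i|\le\min\{\eta I(u_i),\bar u_i/2\}$ for all $i\ge0$;

(b) $\sum_{i\ge1}h_i=kh_0$, and $|h_i-h_0|\le1-u_0-u_i$ for all $i\ge1$;

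(c) $\seats(\eta I(u_i)-|h_i|)\le17\eta^2kL+\eta\varphi_0$.
\end{lemma}

By (a) and (b), for either sign $\omega$ the marks $u_0+\omega h_0$ and $u_i-\omega h_i$ $(i\ge1)$ lie in $(0,1)$ and satisfy (M1) and (M2). Condition (M3) can then be restored at no cost.

\begin{lemma}\label{lem:repair}
Marks satisfying (M1) and (M2) can be replaced by valid marks so that no follower's mark increases and $\seats I(u_i)$ does not decrease.
\end{lemma}

\begin{framed}
\noindent\textbf{Algorithm 2: The adversary}\\
For $n=T,T-1,\dots,1$ (the number of rounds left):
\begin{enumerate}
\item Assign the actions to the seats, afresh and uniformly at random among the bijections that preserve lags.
\item Let $j$ be the number of followers with $D_i=0$, and set $\rho_n=j/(2k+j)$.
\item With probability $\rho_n$, play a \emph{push round}: leaders lose $0$, all followers lose $1$, and the marks do not change.
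\item Otherwise play a \emph{coin round}. Take the steps of Lemma~\ref{lem:steps} with $\eta=1/\sqrt n$, and draw a uniform sign $\omega$.
\begin{itemize}
\item Leaders lose $(1-\omega)/2$.
\item A follower with $D_i=0$ loses $1$.
\item A follower with $D_i>0$ loses $(1+\omega)/2$ if $h_i>0$, and $(1-\omega)/2$ otherwise.
\end{itemize}
Change the marks to $u_0+\omega h_0$ and $u_i-\omega h_i$ $(i\ge1)$, and then apply Lemma~\ref{lem:repair}.
\item Give each action the loss of its seat. Add to each $D_i$ the loss of seat $i$ minus the loss of a leader.
\end{enumerate}
\end{framed}

Lags never become negative. Hence at least $k$ actions are always tied for best, and the smallest total loss grows on each round by the leaders' loss.

Now condition on the previous rounds. A leader seat has expected loss $(1-\rho_n)/2$. An action with positive lag has expected loss $(1+\rho_n)/2$. An action with lag $0$ takes a leader seat with probability $k/(k+j)$, so its expected loss is
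\[
\frac{k(1-\rho_n)/2+j}{k+j}=\frac{1+\rho_n}2,
\]
by the choice of $\rho_n$. Every player thus has expected loss $(1+\rho_n)/2$, and
\begin{equation}\label{eq:regret}
\E[\Reg_T^\epsilon]=\sum_{n=1}^T\E[\rho_n].
\end{equation}

\paragraph{A lower potential.}
To bound this sum, we evaluate the state with $n$ rounds left by
\[
Q_n=\frac{\sqrt{n+1}}2\seats I(u_i)-\sum_{i\ge1}u_iD_i .
\]
The first lemma below shows that $Q$ falls by at most about $k\rho_n$ per round. The second controls one of the error terms. Both are proved in Appendix~\ref{apd:drift}.

\begin{lemma}\label{lem:drift}
Conditionally on the previous rounds,
\[
\frac{Q_n-\E[Q_{n-1}]}k\le\rho_n+\frac{3c\,\rho_n}{2\sqrt n}+\frac{21L}{4n}+\frac{\varphi_0}{4k\sqrt n}.
\]
\end{lemma}

\begin{lemma}\label{lem:late}
$\sum_{n=1}^T\E[\rho_n]/\sqrt n\le\sqrt{L/2}\,\ln(eT)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
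By (M1) and concavity, $\seats I(u_i)\le NI(\epsilon)=2kc$, with equality at the start. So $Q_T=kc\sqrt{T+1}$ and $Q_0\le kc$. We take expectations in Lemma~\ref{lem:drift}, sum over $n$, and use Eq.~\eqref{eq:regret}, Lemma~\ref{lem:late} and $c\le\sqrt{L/2}$. This gives
\[
c\sqrt{T+1}-c\le\E[\Reg_T^\epsilon]+\Big(\frac34+\frac{21}4\Big)L\ln(eT)+\frac{\varphi_0\sqrt T}{2k}.
\]
The claim follows since $c\le L$ and $\varphi_0<2/5$.
\end{proof}

\section{Generalizations and Applications}
\label{sec:gen}

\textbf{Keeping Adaptivity:}
NormalHedge.DT guarantees, for all $t$ and $\epsilon'$,
\[
\Reg_t^{\epsilon'}\le\sqrt{3t\ln\Big(\tfrac1{2\epsilon'}(e^{4/3}-1)(\ln t+1)+1\Big)}
\]
\cite[Corollary 2]{LS14}. A guarantee of this kind need not be given up to approach the minimax value at a chosen target. We treat ShortfallHedge as one more action, give it almost all of the prior mass, and run Algorithm 1 with a horizon-free potential. The details are in Appendix~\ref{apd:adaptive}.

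\begin{theorem}\label{thm:adaptive}
For every $T$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1/2]$, there is a Hedge algorithm that satisfies both
\begin{align*}
\Reg_T^\epsilon&\le c(\epsilon)\sqrt T+2\delta\sqrt{T+1}+7L,\\
\Reg_t^{\epsilon'}&\le\sqrt{t+1}\,\Big(\sqrt{\tfrac12\ln(1/\epsilon')}+4\sqrt{\ln(1/\delta)}\Big)
\qquad\text{for all }t\ge1,\ \epsilon'\in(0,1].
\end{align*}
\end{theorem}

We do not claim that one algorithm attains $c(\epsilon)$ for all $\epsilon$ or all horizons simultaneously. The exact constant for $\epsilon>1/2$ is also left open, since the initial marks then violate (M2).

\textbf{Online Convex Optimization:}
The proof of Theorem~\ref{thm:recipe} works on any probability space of actions, with integrals in place of sums and with bounded densities $v$. For convex losses with range $[0,1]$ on a convex body, take the uniform prior and predict the mean of $p_t$, as in \cite{LS14}. By Jensen's inequality, this prediction loses no more than the mixture does. So the regret to any point outside the best $\epsilon$ fraction of the volume is at most $c(\epsilon)\sqrt T+7L$.

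\textbf{Applications to Boosting:}
In the standard reduction \cite{FS97,LS14}, each training example is an action, and it loses $1$ when the weak hypothesis classifies it correctly. Then $\p_t\cdot\bl_t=1/2+\gamma_t$, where $\gamma_t$ is the edge. If $\bar\gamma$ is the average edge, the margin of example $i$ under the unweighted vote equals $2\bar\gamma-2x_{T,i}/T$. So ShortfallHedge, with no prior knowledge of the edges, leaves less than an $\epsilon$ fraction of the examples with margin below
\[
2\bar\gamma-\frac{\E[Z\mid Z>z_\epsilon]}{\sqrt T}-\frac{14L}T .
\]
Algorithm 2 uses binary losses. Hence the coefficient of $1/\sqrt T$ is the best possible for a bound of this form on the unweighted vote that holds for all sequences of weak hypotheses, with edges of either sign.

\appendix

\section{Proof of Lemma \ref{lem:twopoint}}
\label{apd:twopoint}
\begin{proof}
With $y=\ln(e/u)\ge1$ we have $K'(u)=y^{3/2}-\frac32y^{1/2}$. This increases with $y$, so $K$ is concave.

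If $a\le b$, the inequality follows from the concavity of $I$. By continuity we may therefore assume $0<b<a<1$ and $0<m<1$. Put
\[
d=a-b,\quad r=1-2m,\quad\Delta=m(1-m)d=\frac{(1-r^2)d}4,\quad z=|I'(u)|,\quad\beta=\frac z{3\sigma}.
\]
Let $B=I(u)-mI(a)-(1-m)I(b)\ge0$. We first show that
\begin{equation}\label{eq:gain}
\Delta-\sigma B\le\frac{I(u)}{8\sigma}+\frac8{27}\cdot\frac{z^2I(u)}{\sigma^3}.
\end{equation}

\emph{Case $\beta>1/2$.} Since $\Delta=m(a-u)=(1-m)(u-b)$, we have $\Delta\le\bar u$. By Eq.~\eqref{eq:mills} and $z>3\sigma/2$, it follows that $\Delta\le I(u)/z\le\frac8{27}z^2I(u)/\sigma^3$.

\emph{Case $\beta\le1/2$.} Because $I''=-1/I$, we can write $B=\int_b^a\kappa(y)/I(y)\,dy$. Here $\kappa$ is the tent function that vanishes at $b$ and $a$ and has its peak $\Delta$ at $u$. The tent has area $\Delta d/2$, and its centroid is at $(a+b+u)/3=u+rd/3$. The function $1/I$ is convex, so Jensen's inequality gives $B\ge\Delta d/(2\tilde I)$, where $\tilde I=I(u+rd/3)$. Hence
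\[
\Delta-\sigma B\le\frac{1-r^2}4\,d\Big(1-\frac{\sigma d}{2\tilde I}\Big)\le\frac{(1-r^2)\tilde I}{8\sigma}.
\]
If $\sigma d\ge2\tilde I$, the middle expression is nonpositive and Eq.~\eqref{eq:gain} holds. Otherwise, concavity gives $\tilde I\le I(u)+z|r|d/3\le I(u)+2\beta|r|\tilde I$, that is, $(1-2\beta|r|)\tilde I\le I(u)$. Since $1+4\beta^2\le2$,
\[
(1+4\beta^2)(1-2\beta|r|)-(1-r^2)\ge r^2-4\beta|r|+4\beta^2\ge0 .
\]
Therefore $(1-r^2)\tilde I\le(1+4\beta^2)I(u)$, and so $\Delta-\sigma B\le I(u)/(8\sigma)+z^2I(u)/(18\sigma^3)$. This proves Eq.~\eqref{eq:gain}.

It remains to compare $z^2I(u)$ with $K(u)$. For $u\le1/2$, Eq.~\eqref{eq:mills} gives $z^2I(u)\le u(2\ln(1/u))^{3/2}\le2^{3/2}K(u)$. For $u>1/2$, we have $z^2I(u)=z^2\varphi(z)\le2\varphi_0/e<u\le K(u)$. The lemma follows because $\frac8{27}\cdot2^{3/2}<1$.
\end{proof}

\section{Proofs of Lemma \ref{lem:steps} and Lemma \ref{lem:repair}}
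\label{apd:marks}
Let $H(u)=u\ln(e/u)$, which is concave and increasing on $[0,1]$. By Eq.~\eqref{eq:mills}, and by (M1) with Jensen's inequality,
\begin{equation}\label{eq:H}
\frac{I(u)^2}{2\bar u}\le H(u),\qquad\qquad\seats H(u_i)\le NH(\epsilon)=kL .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:steps}]
Let $J(u)=\min\{\eta I(u),\bar u/2\}$. This function is concave and symmetric about $1/2$. It vanishes at $0$ and $1$ and is at most $\bar u/2$, so it is $\frac12$-Lipschitz. Put $v=1-u_0$. Then (M1) and (M2) read $\sum_{i\ge1}u_i=kv$ and $u_i\le v$. Define
\[
h_0=J(u_0)=J(v),\qquad h_i^\circ=\frac{u_i}v\,J(v)\quad(i\ge1).
\]
These steps satisfy (a), because $J(u)/u$ is nonincreasing. They satisfy (b), because $\sum_{i\ge1}h_i^\circ=kh_0$ and $0\le h_0-h_i^\circ=(v-u_i)J(v)/v\le v-u_i$.

We now enlarge most of the steps. Call follower $i$ \emph{far} if $v-u_i\ge J(v)+J(u_i)$, and \emph{near} otherwise. Near followers keep $h_i=h_i^\circ$. For the far followers, choose a vertex of the nonempty polytope
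\[
\Big\{(h_i)_{i\text{ far}}\ :\ |h_i|\le J(u_i),\ \ \sum_{i\text{ far}}h_i=\sum_{i\text{ far}}h_i^\circ\Big\}.
\]
Properties (a) and (b) still hold, by the definition of far. The polytope is a box cut by one hyperplane, so $|h_i|=J(u_i)$ for all far followers except at most one.

For (c), split $\eta I(u_i)-|h_i|$ into $\eta I(u_i)-J(u_i)$ and $J(u_i)-|h_i|$. The inequality $[a-b]_+\le a^2/(4b)$ and Eq.~\eqref{eq:H} give
\[
\eta I(u)-J(u)=\Big[\eta I(u)-\frac{\bar u}2\Big]_+\le\frac{\eta^2I(u)^2}{2\bar u}\le\eta^2H(u).
\]
The second part is zero for the leaders and the far followers, except for one follower, where it is at most $\eta\varphi_0$.

Now consider a near follower with mark $u$, and let $s=v-u$. We have $s<J(v)+J(u)\le2J(u)+s/2$, so $s<4J(u)$. Concavity and $J(1)=0$ give $J(v)\ge J(u)\big(1-\frac s{1-u}\big)$. The step of this follower is therefore
\[
h^\circ=\Big(1-\frac sv\Big)J(v)\ge J(u)\Big(1-\frac sv-\frac s{1-u}\Big)\ge J(u)\Big(1-\frac{2s}{\bar u}\Big).
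\]
Thus $J(u)-h^\circ\le8J(u)^2/\bar u\le16\eta^2H(u)$. Summing over the seats and using Eq.~\eqref{eq:H} proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:repair}]
If (M3) holds, change nothing. Otherwise some follower has $u_0<u_i\le v=1-u_0$, so $u_0<1/2<v$. Consider the continuous function
\[
f(y)=k(y-u_0)-\sum_{i\ge1}[u_i-y]_+ ,
\]
which has $f(u_0)<0$. By convexity and (M2), $[u_i-\frac12]_+\le\frac{u_i}v(v-\frac12)$. By (M1), these bounds sum to $k(v-\frac12)=k(\frac12-u_0)$. Hence $f(1/2)\ge0$, and $f$ has a root $y\in(u_0,1/2]$.

Give the leaders the mark $y$, and follower $i$ the mark $\min\{u_i,y\}$. The equation $f(y)=0$ says that we have replaced the $k$ leader marks and the follower marks above $y$ by their common average. So (M1) is preserved, and $\seats I(u_i)$ does not decrease, by concavity. Every new follower mark is at most $y\le1-y$, which gives (M2) and (M3).
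\end{proof}

\section{Proofs of Lemma \ref{lem:drift} and Lemma \ref{lem:late}}
\label{apd:drift}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Write $\eta=1/\sqrt n$ and $\rho=\rho_n$. The coefficient of $\seats I(u_i)$ in $Q_{n-1}$ is $1/(2\eta)$. The coefficient in $Q_n$ is larger by at most $\eta/4$.

\emph{Push round.} The marks do not change, and every $D_i$ grows by one. Using (M1) and $\seats I(u_i)\le2kc$,
\begin{equation}\label{eq:push}
Q_{n-1}-Q_n\ge-k(1-u_0)-\frac{\eta kc}2 .
\end{equation}

\emph{Coin round.} Lags are nonnegative, so applying Lemma~\ref{lem:repair} can only increase $Q_{n-1}$, and we may ignore that step. We first compute the expected change of $-u_iD_i$.
\begin{itemize}
\item If $D_i>0$ and $h_i>0$, it is $u_iD_i-\E[(u_i-\omega h_i)(D_i+\omega)]=h_i$.
\item If $D_i>0$ and $h_i\le0$, the lag does not move, and the expected change is $0$.
\item If $D_i=0$, the new lag is $(1+\omega)/2$. By (M3) and Lemma~\ref{lem:steps}(a), the expected change is
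\[
-\tfrac12(u_i-h_i)=[h_i]_+-\tfrac12(u_i+|h_i|)\ge[h_i]_+-\tfrac12(u_0+\eta\varphi_0).
\]
\end{itemize}
Since $\sum_{i\ge1}h_i=kh_0$ and $h_0\ge0$, we have $\sum_{i\ge1}[h_i]_+=\frac12\seats|h_i|$. So in a coin round
\[
\E[Q_{n-1}]-Q_n\ge\seats\Gamma(u_i,h_i)-\frac j2(u_0+\eta\varphi_0),
\]
where
\[
\Gamma(u,h)=\frac{|h|}2+\frac1{2\eta}\Big(\frac{I(u+h)+I(u-h)}2-I(u)\Big)-\frac\eta4I(u).
\]
By concavity, $I\ge(1-|h|/\bar u)I(u)$ on $[u-|h|,u+|h|]$. Taylor's theorem, with $I''=-1/I$ and $|h|/\bar u\le1/2$, then gives
\[
\frac{I(u+h)+I(u-h)}2-I(u)\ge-\frac{h^2}{2I(u)}\Big(1+\frac{2|h|}{\bar u}\Big).
\]
Using $|h|\le\eta I(u)$ and Eq.~\eqref{eq:H}, we obtain
\[
\Gamma(u,h)\ge\frac{|h|}2-\frac{|h|}4-\frac{\eta^2I(u)^2}{2\bar u}-\frac\eta4I(u)
\ge-\frac{\eta I(u)-|h|}4-\eta^2H(u).
\]
Lemma~\ref{lem:steps}(c) and Eq.~\eqref{eq:H} now yield
\begin{equation}\label{eq:coin}
\E[Q_{n-1}]-Q_n\ge-\frac{21}4\eta^2kL-\frac{\eta\varphi_0}4-\frac j2(u_0+\eta\varphi_0).
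\end{equation}

\emph{Combining the two.} Average Eq.~\eqref{eq:push} and \eqref{eq:coin} with weights $\rho$ and $1-\rho$. Because $(1-\rho)j/2=k\rho$, the terms involving $u_0$ cancel, and
\[
Q_n-\E[Q_{n-1}]\le k\rho+k\rho\eta\Big(\frac c2+\varphi_0\Big)+\frac{21}4\eta^2kL+\frac{\eta\varphi_0}4 .
\]
The lemma follows from $\varphi_0\le c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:late}]
Fix $n$, and let $A=\sum_{m\le n}(1+\rho_m)/2$. Let $Y_i$ be $A$ minus the loss of action $i$ over the last $n$ rounds. This is a sum of $n$ conditionally centered Bernoulli variables, so Hoeffding's lemma gives $\E[e^{\beta Y_i}]\le e^{\beta^2n/8}$ for $\beta>0$.

Let $Y$ be $A$ minus the growth of the smallest total loss over the same rounds. Then $\E[Y]=\sum_{m\le n}\E[\rho_m]$. An action that ends with lag $0$ loses no more than this growth, so at least $k$ actions have $Y_i\ge Y$. Therefore
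\[
k\,e^{\beta\E[Y]}\le\sum_i\E[e^{\beta Y_i}]\le Ne^{\beta^2n/8}.
\]
Optimizing $\beta$ shows that, for every $n$,
\[
\sum_{m\le n}\E[\rho_m]\le\sqrt{n\ln(1/\epsilon)/2}\le\sqrt{L/2}\,\sum_{m\le n}\frac1{\sqrt m}.
\]
The weights $1/\sqrt n$ are decreasing, so summation by parts gives $\sum_{n\le T}\E[\rho_n]/\sqrt n\le\sqrt{L/2}\,\sum_{n\le T}1/n$. The last sum is at most $\ln(eT)$.
\end{proof}

\section{Proof of Theorem \ref{thm:adaptive}}
\label{apd:adaptive}
\begin{proof}
Let $M$ be the even function with $M(0)=-1$ and $M''(z)=e^{z^2/2}$. Up to sign and scaling, this is the potential of \cite{HLPR20,ZCP22,PLH22}. Put $\tau_t=\frac12\sqrt{t+1}$, and define
\[
\Psi_t(x)=x+\delta\tau_tM(x/\tau_t),\qquad\Phi_t(x)=\min_{a\ge0}\Psi_t(x+a).
\]
We use the identity
\[
\tau M(x/\tau)=\frac1{\sqrt{2\pi}}\int_\R\frac{\cosh(\beta x)e^{-\beta^2\tau^2/2}-1}{\beta^2}\,d\beta .
\]
It holds because both sides are even in $x$, equal $-\tau$ at $x=0$, and have second derivative $e^{x^2/(2\tau^2)}/\tau$. By Hoeffding's lemma, averaging over the step in Eq.~\eqref{eq:new} multiplies $\cosh(\beta x)$ by at most $e^{\beta^2/8}$. Since $\tau_t^2=\tau_{t-1}^2+1/4$, the functions $\Psi_t$ satisfy Eq.~\eqref{eq:new}. Applying this at $x+a$ and minimizing over $a\ge0$ shows that the $\Phi_t$ satisfy it too. They are convex and nondecreasing, with limiting slopes $0$ and $\infty$.

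For $v\ge0$ we have $\Phi_t^*(v)=\Psi_t^*(v)=\tau_t\sup_z\big((v-1)z-\delta M(z)\big)$. In particular, $\Phi_0^*(1)>0$. The maximizer satisfies $M'(|z|)=|v-1|/\delta$, and $M'(y)\ge e^{(y-1)^2/2}$ for $y\ge1$. Together with $M\ge-1$, this gives
\[
\Phi_t^*(v)\le\tau_t\Big(\delta+|v-1|\Big(1+\sqrt{2\,[\ln(|v-1|/\delta)]_+}\Big)\Big).
\]
Apply Theorem~\ref{thm:recipe} with $\q$ equal to the prior conditioned on a set of mass $\alpha$. The $\q$-average regret at time $t$ is at most $\alpha\Phi_t^*(1/\alpha)+(1-\alpha)\Phi_t^*(0)$, and hence at most
\begin{equation}\label{eq:mass}
\tau_t\Big(\delta+(1-\alpha)\Big(2+\sqrt{2\ln\tfrac1{\alpha\delta}}+\sqrt{2\ln\tfrac1\delta}\Big)\Big).
\end{equation}

Now add one action whose loss is that of ShortfallHedge tuned to $(T,\epsilon)$, continued arbitrarily after round $T$. Weight placed on this action is spread over the original actions according to ShortfallHedge. Give it prior mass $1-\delta^2$, and give each original action mass $\delta^2/N$.

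For the added action, $\alpha=1-\delta^2\ge3/4$. Using $\sqrt{2\ln y}\le y/\sqrt e$, we bound Eq.~\eqref{eq:mass} by
\[
\tau_t\Big(\delta+2\delta^2+\frac{8\delta}{3\sqrt e}\Big)\le4\delta\tau_t=2\delta\sqrt{t+1}.
\]
Adding the bound $c(\epsilon)\sqrt T+7L$ for ShortfallHedge proves the first claim.

For the best $\lceil\epsilon'N\rceil$ original actions, $\alpha\ge\delta^2\epsilon'$. So Eq.~\eqref{eq:mass} is at most
\[
\sqrt{t+1}\,\Big(\frac54+\sqrt{\tfrac12\ln(1/\epsilon')}+\frac{\sqrt6+\sqrt2}2\sqrt{\ln(1/\delta)}\Big).
\]
The second claim follows from $\frac54\le2\sqrt{\ln(1/\delta)}$ and $\sqrt6+\sqrt2\le4$.
\end{proof}

\end{document}
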